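\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{setting}[theorem]{Setting}
\newtheorem{remark}{Remark}
\newcommand{\RR}{\mathbb R}\newcommand{\EE}{\mathbb E}\newcommand{\PP}{\mathbb P}
\newcommand{\xb}{\mathbf x}\newcommand{\yb}{\mathbf y}\newcommand{\zb}{\mathbf z}
\newcommand{\eb}{\mathbf e}\newcommand{\ub}{\mathbf u}\newcommand{\bxi}{\boldsymbol\xi}
\newcommand{\cF}{\mathcal F}\newcommand{\cG}{\mathcal G}\newcommand{\cR}{\mathcal R}
\newcommand{\cS}{\mathcal S}\newcommand{\cB}{\mathcal B}\newcommand{\cT}{\mathcal T}
\newcommand{\ReLU}{\operatorname{ReLU}}

\title{Sharp Lower Bounds for Every Global Minimizer\\ of a Denoising Autoencoder}
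\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Recent generalization bounds for denoising autoencoders on a $d$-dimensional manifold contain a statistical term $n^{-2/(d+2)}\log^4 n$, which has been read as a scaling law set by the geometry of the data. We determine the exact order of the error of the estimator behind these bounds. Fix the noise level and any bounded clean distribution other than a point mass. For ReLU autoencoders of depth $L$ with $K$ nonzero parameters, in a polynomial range of sizes, we prove that with high probability \emph{every} global minimizer of the training loss exceeds the Bayes risk by order $KL\log n/n$. For the architecture prescribed in those bounds, this is $n^{-2/(d+2)}\log^5 n$, whatever the true dimension of the data. An explicit minimizer further shows that the factor $D^2$ in the bounds, where $D$ is the ambient dimension, is necessary, and that $\log^4 n$ must be replaced by $\log^5 n$. In contrast, the same architecture attains the optimal excess risk $O(1/n)$ when the clean samples are corrupted repeatedly with fresh noise.
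\end{abstract}

\noindent\textbf{Keywords:} denoising autoencoder, empirical risk minimization, lower bound, scaling law, bit extraction

\section{Introduction}

A denoising autoencoder is an encoder--decoder pair fitted to predict clean samples from corrupted copies \cite{vincent}. A basic question is how its error depends on the number $n$ of training pairs. Building on \cite{liu}, Yan, Lai, and Liao \cite{yan} studied this question for clean data on a $d$-dimensional manifold in $\RR^D$, or on a finite union of such manifolds, under Gaussian noise of total variance $\sigma^2$. For a global minimizer $\widehat G$ of the training loss over a prescribed class of ReLU networks, their bound has the form
\begin{equation}\label{eq:source}
\EE\|\widehat G(\yb)-\xb\|^2\le C(D^2\log^3D)\,n^{-\frac2{d+2}}\log^4n+C_1\frac{d\sigma^2}{D}+\text{a Gaussian tail term},
\end{equation}
with one more term when the manifolds intersect. They interpret the first term as a scaling law, and invert the exponent to assign an effective dimension to image datasets.

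An upper bound does not tell us whether the estimator follows this law. The first term in \eqref{eq:source} comes from the covering number of the entire network class, as is usual in deep nonparametric regression \cite{sh}. The estimator might do much better on easy distributions. It might also fit the noise through spikes too thin to affect the test error, so that a good choice among the minimizers improves the rate. Minimax lower bounds cannot decide this, since at a fixed noise level other estimators approach the Bayes risk at rate $1/n$.

Several lines of work come close. The VC dimension and the covering numbers of ReLU networks are known up to constant or logarithmic factors \cite{bhlm,ou,deng}, but these results concern the class rather than the network selected by the data. Lower bounds for empirical risk minimization itself were developed in \cite{bm}, by comparing the empirical process on level sets of the risk, and we follow that general strategy. Sharp results are known for certain linear models \cite{saumard} and for convex classes \cite{chatterjee,kur}; the random-design bounds of Kur and Rakhlin \cite{kur} are the closest in spirit to ours. For networks large enough to interpolate, every minimizer fails on a suitably chosen distribution \cite{kk}, while minimizers that generalize well exist in other situations \cite{ms,lwz}. We are not aware of an earlier lower bound for deep networks that matches the covering-number term and holds for all minimizers.

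In this paper, we prove such a bound and use it to determine how far \eqref{eq:source} can be improved. Our main result, Theorem~\ref{thm:main}, states that every global minimizer has excess risk of order $KL\log n/n$, where $L$ is the depth and $K$ is the number of nonzero parameters. The upper and lower bounds agree up to constants, for every bounded clean distribution that is not a point mass. Thus the estimator of \cite{yan} does converge with exponent $2/(d+2)$, but $d$ is the number used to size the network and need not be the dimension of the data. Theorem~\ref{thm:example} treats the total error jointly in $n$ and $D$, and identifies the correct first term of \eqref{eq:source}. Theorem~\ref{thm:fresh} shows that redrawing the noise improves the exponent to $1$. Theorem~\ref{thm:reg} records the corresponding lower bound for Gaussian regression.

The main proof combines two facts. First, a network can store order $KL\log n$ bits, and each bit can reduce the summed training loss by a constant. Second, an exponential moment bound with a \emph{large} parameter shows that networks very close to the Bayes denoiser can achieve only a small fraction of this reduction. Since the number of stored bits has the same order as the metric entropy, none of these networks is a minimizer.

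Section~\ref{sec:pre} introduces the network classes. Section~\ref{sec:main} states the results, and Section~\ref{sec:proofs} proves them. Auxiliary lemmas are proved in Appendix~\ref{app}.

\textbf{Notation:} The Euclidean norm is $\|\cdot\|$, and $y^{(j)}$ is the $j$th coordinate of $\yb$. The fractional part of $u$ is $\{u\}$. Clipping to an interval means projecting onto it. The positive constants $c,C$ may change between occurrences, and $a\asymp b$ means $cb\le a\le Cb$.

\section{Preliminaries}\label{sec:pre}

\subsection{Neural networks}

We use the classes of \cite{liu,yan}. The set $\cF(d_1,d_2;L,p,K,\kappa,R)$ consists of the feedforward ReLU networks $f:\RR^{d_1}\to[-R,R]^{d_2}$ with $L$ affine layers, width at most $p$, and at most $K$ nonzero weights and biases, all of absolute value at most $\kappa$. An autoencoder class with latent dimension $k$ is
\[
\cG=\bigl\{\mathcal D\circ\mathcal E:\ \mathcal E\in\cF(D,k;L,p,K,\kappa,R),\ \mathcal D\in\cF(k,D;L',p',K',\kappa',B)\bigr\}.
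\]

\begin{definition}\label{def:regular}
Let $\gamma\in(0,1)$ and $A\ge1$. The class $\cG$ is \emph{$(\gamma,A)$-regular} at sample size $n$ if
\begin{gather*}
n^\gamma\le p,p'\le n^A,\qquad 1\le k,\kappa,\kappa'\le n^A,\qquad R\ge1,\qquad KL\log n\le n,\\
n^\gamma L\le K\le Ap^2L,\qquad n^\gamma L'\le K'\le AK,\qquad L'\le AL.
\end{gather*}
\end{definition}

The condition $K\le Ap^2L$ only says that the encoder has room for order $K$ parameters. Both sparse and fully connected networks are covered.

\begin{definition}
The \emph{prescribed architecture} with parameter $d\ge1$ has fixed $k\ge1$ and $R\ge1$, and sizes of the orders displayed in \cite{yan}:
\begin{gather*}
L\asymp L'\asymp\log^2n+\log D,\qquad p\asymp p'\asymp Dn^{\frac d{d+2}},\qquad \kappa\asymp n^{\frac2{d+2}},\qquad\kappa'\asymp n^{\frac1{d+2}},\\
K\asymp (D\log D)\,n^{\frac d{d+2}}\log^2n,\qquad K'\asymp Dn^{\frac d{d+2}}\log^2n+D\log D.
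\end{gather*}
Here $D\ge2$, and the implied constants are arbitrary but fixed.
\end{definition}

For fixed $D$ and large $n$, this architecture is $(1/4,A)$-regular for some $A$ independent of $n$.

\subsection{Approximation of smooth functions}

We use the following special case of a theorem of Petersen and Voigtlaender.

\begin{lemma}[{\cite[Theorem 3.1]{pv}}]\label{lem:pv}
For positive integers $D,\alpha$ and $M>0$, there is a constant $C$ with the following property. Let $f:[-\frac12,\frac12]^D\to\RR$ have $C^\alpha$ norm at most $M$, and let $0<\varepsilon<1/2$. Then $f$ is within $\varepsilon$ in $L^2([-\frac12,\frac12]^D)$ of a ReLU network with at most $C$ layers and at most $C\varepsilon^{-D/\alpha}$ nonzero parameters, each of absolute value at most $\varepsilon^{-C}$.
\end{lemma}

\section{Denoising autoencoders and sharp error bounds}\label{sec:main}

\subsection{Data setting}

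\begin{setting}\label{set}
Let $\mu$ be a probability distribution on $[-B,B]^D$, let $\sigma>0$, and put $s=\sigma/\sqrt D$. Draw $\xb\sim\mu$ and, independently, $\boldsymbol\epsilon\sim\mathcal N(0,s^2I_D)$, and set $\yb=\xb+\boldsymbol\epsilon$. The training set $\cS=\{(\yb_i,\xb_i)\}_{i=1}^n$ consists of independent copies of $(\yb,\xb)$.
\end{setting}

This setting contains the single, separated, and intersecting manifold scenarios of \cite{yan}. Define the reconstruction error and the training loss by
\[
\cR(G)=\EE\|G(\yb)-\xb\|^2,\qquad \cR_\cS(G)=\frac1n\sum_{i=1}^n\|G(\yb_i)-\xb_i\|^2 .
\]
The minimum of $\cR_\cS$ over $\cG$ is attained, because the parameter set is compact. The Bayes denoiser is $G^*(\yb)=\EE[\xb\mid\yb]$. The part of the error that more data can remove is the \emph{excess risk}
\[
\Delta(G)=\cR(G)-\cR(G^*)=\EE\|G(\yb)-G^*(\yb)\|^2 .
\]

\subsection{The error of every global minimizer}

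\begin{theorem}\label{thm:main}
In Setting~\ref{set}, suppose $\EE\|\xb-\EE\xb\|^2\ge v>0$. There are positive constants $c,C,L_0,n_0$, depending only on $D,B,\sigma,v,\gamma,A$, such that the following holds. Let $n\ge n_0$, let $\cG$ be $(\gamma,A)$-regular with $L,L'\ge L_0$, and put
\[
h_n=\frac{KL\log n}{n}.
\]
With probability at least $1-Cn^{-\gamma}$, every $G\in\cG$ with $\cR_\cS(G)\le\min_{\cG}\cR_\cS+ch_n$ satisfies
\[
ch_n\le\Delta(G)\le Ch_n .
\]
Moreover, every measurable choice $\widehat G$ of a global minimizer satisfies $ch_n\le\EE_\cS\Delta(\widehat G)\le Ch_n$. This last upper bound holds for all $\mu$, with constants that do not involve $v$.
\end{theorem}

\begin{corollary}\label{cor}
Fix $D\ge2$, $\sigma$, and a distribution $\mu$ in Setting~\ref{set} that is not a point mass. For the prescribed architecture with parameter $d$, every choice of global minimizers satisfies, as $n\to\infty$,
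\[
\EE_\cS\cR(\widehat G)-\cR(G^*)\asymp n^{-\frac2{d+2}}\log^5n .
\]
\end{corollary}

We point out three consequences.

\begin{itemize}
\item[(i)] \textbf{The exponent cannot be improved.} No additional smoothness of the manifold or of the density gives a faster rate for this estimator. Neither does any rule for choosing among minimizers, even one that knows $\mu$.

\item[(ii)] \textbf{The exponent does not measure intrinsic dimension.} Corollary~\ref{cor} applies equally to a two-point distribution and to a distribution with a density in $\RR^D$. Conversely, fix the data and any $\theta\in(0,1)$. Fully connected autoencoders of large constant depth and width $n^{\theta/2}$ have excess risk of order $n^{\theta-1}\log n$. Every exponent in $(0,1)$ therefore occurs on the same data.

\item[(iii)] \textbf{The optimization tolerance is sharp.} The proof exhibits a network with excess risk $O(n^{-2})$ whose training loss is, with high probability, within $Ch_n$ of the minimum. The last $O(h_n)$ of progress on the training loss is what forces the error.
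\end{itemize}

\begin{remark}
Theorem~\ref{thm:main} concerns fixed $D$ and $\sigma$. Its lower constant is very small, and the proof does not give its correct dependence on these parameters. Like \eqref{eq:source}, it concerns global minimization over real-valued weights. It makes no claim about training procedures that stop far from the minimum.
\end{remark}

\subsection{Dependence on the ambient dimension}

At fixed $\sigma$, the second term of \eqref{eq:source} eventually dominates, so Corollary~\ref{cor} does not contradict that bound. The next example addresses the total error, uniformly in $D$ and $\sigma$.

\begin{theorem}\label{thm:example}
Consider the prescribed architecture. There are $c,n_0>0$, depending only on $d$, $B$, and the constants of the architecture, such that the following holds. Let $n\ge n_0$, $2\le D\le n$, and $\sigma\ge1/n$, and let $\mu$ be the point mass at any $\xb_0\in[-B,B]^D$. Then there is a choice of $\widehat G\in\cG$ with zero training loss such that
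\begin{equation}\label{eq:example}
\EE_\cS\cR(\widehat G)\ge cB^2\min\Bigl\{D,\ (D^2\log D)\,n^{-\frac2{d+2}}\log^5n\Bigr\}.
\end{equation}
\end{theorem}

The point $\xb_0$ can be placed on any manifold. If full support is desired, mix in the uniform distribution with weight $n^{-2}$; the clean training samples are then all equal to $\xb_0$ with probability at least $1-1/n$. For fixed $\sigma$, large $n$, and $n^{1/(d+2)}\le D\le n$, this minimizer is worse than returning the noisy input.

\begin{remark}[The power of the logarithm]
The constants in \eqref{eq:source} do not depend on $\sigma$. Taking $\sigma=1/n$ and $D$ fixed, Theorem~\ref{thm:example} shows that \eqref{eq:source} fails when the network sizes have their displayed orders. The cause is a missing logarithm in the evaluation of the covering number. The covering bound displayed in \cite{yan} has logarithm of order $(K+K')(L+L')\log n$, which is $(D\log D)n^{d/(d+2)}\log^5n$ for $D\le n$. With this value and the trivial bound $\cR\le4DB^2$, the argument of \cite{yan} gives a statistical term of the same order as \eqref{eq:example}. Hence \eqref{eq:example} is the sharp first term in both $n$ and $D$.
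\end{remark}

\subsection{Training with fresh noise}

The estimator above sees one noisy copy of each clean sample. When $\sigma$ is known, further copies need no new data. Given $\xb_1,\dots,\xb_n$, generate $m$ independent pairs, each by picking one of the $\xb_i$ uniformly and adding new $\mathcal N(0,s^2I_D)$ noise. Let $\widehat G_m$ be any global minimizer over $\cG$ of the loss on these pairs.

\begin{theorem}\label{thm:fresh}
Under the assumptions of Theorem~\ref{thm:main}, after enlarging $L_0$ and $n_0$, we have for $n\le m\le n^2$
\[
c\,\frac{KL\log n}{m}-\frac Cn\le\EE\Delta(\widehat G_m)\le C\Bigl(\frac{KL\log n}{m}+\frac1n\Bigr).
\]
In particular, $m=n^2$ gives excess risk $O(1/n)$. This is optimal: given two distinct points of $[-B,B]^D$, there is $c'>0$ such that every estimator based on $\cS$ has expected excess risk at least $c'/n$ for some $\mu$ supported on these points.
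\end{theorem}

The $1/n$ term comes from the known parametric convergence of Gaussian-smoothed empirical measures \cite{goldfeld}; see \cite{wwy} for related score estimates. The effect of the number of noise draws was studied for random feature models in \cite{george}. The new part of Theorem~\ref{thm:fresh} is the two-sided term $KL\log n/m$.

\subsection{Nonparametric regression}

The same method applies without a bottleneck and with unbounded responses.

\begin{theorem}\label{thm:reg}
Fix $D$ and $R\ge1$. Let $\yb$ be uniform on $[0,1]^D$, and let $x=G^*(\yb)+\xi$, where $|G^*|\le R$ and $\xi\sim\mathcal N(0,1)$ is independent of $\yb$. Let $\cG=\cF(D,1;L,p,K,\kappa,R)$, where the sizes satisfy the conditions on the encoder in Definition~\ref{def:regular}. There are $c,C,L_0,n_0>0$, depending only on $D,R,\gamma,A$, such that the two-sided conclusions of Theorem~\ref{thm:main} hold whenever $n\ge n_0$, $L\ge L_0$, and some $G_0\in\cF(D,1;\lfloor L/4\rfloor,p/4,K/4,\kappa,R/2)$ has $\Delta(G_0)\le ch_n$.
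\end{theorem}

For example, Schmidt-Hieber \cite{sh} allows $L\asymp\log n$, $p\asymp n\phi_n$, and $K\asymp n\phi_n\log n$, where $\phi_n$ is the polynomial target rate. He obtains the risk bound $O(\phi_nL\log^2n)$ and suggests that the factor $\log^2n$ comes from the proof. For these sizes, Theorem~\ref{thm:reg} shows that every global minimizer attains the bound, already for $G^*=0$.

\section{Proofs of the main results}\label{sec:proofs}

Throughout, $n$ is larger than a constant depending on the fixed parameters.

\subsection{A criterion for overfitting}

In this subsection $(\yb,\xb)$ is any random pair in $\RR^D\times\RR^{D'}$. We define $G^*,\cR_\cS,\Delta$ as before and put $\bxi=\xb-G^*(\yb)$. For an integer $N$, let $I_j=[j/N,(j+1)/N)$. Let $\cB_N$ be the set of functions $\beta:\RR\to\{0,1\}$ that are constant on each of $I_1,\dots,I_{N-2}$ and vanish elsewhere. For a class $\cG$ and constants $M\ge1$ and $\varepsilon_0\le1$, consider the following conditions.

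\begin{itemize}
\item[(P1)] We have $\EE\|\yb\|^2\le M$, and $\EE[e^{\langle\ub,\bxi\rangle}\mid\yb]\le e^{M\|\ub\|^2/2}$ for all $\ub$. Every $G\in\cG$ satisfies $\|G-G^*\|^2\le M$ pointwise.

\item[(P2)] There is a subset $\cG_{\rm net}\subset\cG$ with at most $e^{MN}$ elements such that each $G\in\cG$ has some $G'\in\cG_{\rm net}$ with $\|G(\yb)-G'(\yb)\|\le n^{-4}(1+\|\yb\|)$ for all $\yb$.

\item[(P3)] There are a map $G_0$ with $\|G_0-G^*\|^2\le M$ pointwise and $\Delta(G_0)\le\varepsilon_0N/n$, a unit vector $\eb$, and a set $\Omega$ of pairs of probability at least $1-Mn^{-3}$, with the following property. For each $\delta\in[0,1/2]$ and $\beta\in\cB_N$, some $G\in\cG$ satisfies
\[
\|G(\yb)-\xb\|\le\|G_0(\yb)+\delta\beta(y^{(1)})\eb-\xb\|\qquad\text{for all }(\yb,\xb)\in\Omega .
\]

\item[(P4)] For every interval $I\subset[0,1]$, we have $\PP(y^{(1)}\in I)\le M|I|$ and $\EE[\langle\eb,\bxi\rangle^2\mathbf 1_{y^{(1)}\in I}]\ge|I|/M$.
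\end{itemize}

\begin{proposition}\label{prop}
Let $n^\gamma\le N\le n$ and assume {\rm(P1)--(P3)}. There are $c,C>0$, depending only on $M,D',\gamma$, such that the following hold for large $n$.
\begin{itemize}
\item[(a)] With probability at least $1-Cn^{-2}$, every $G\in\cG$ with $\cR_\cS(G)\le\inf_\cG\cR_\cS+N/n$ has $\Delta(G)\le CN/n$.
\item[(b)] Suppose also that {\rm(P4)} holds and $\varepsilon_0\le c$. With probability at least $1-C/N$, every $G\in\cG$ with $\cR_\cS(G)\le\inf_\cG\cR_\cS+cN/n$ has $\Delta(G)\ge cN/n$.
\end{itemize}
\end{proposition}

\begin{proof}
With $f=G-G^*$, define the training gain
\[
\Gamma(G)=n\bigl(\cR_\cS(G^*)-\cR_\cS(G)\bigr)=\sum_{i=1}^n\bigl(2\langle\bxi_i,f(\yb_i)\rangle-\|f(\yb_i)\|^2\bigr).
\]

\noindent\textbf{Step 1: Bounding the gain by the excess risk.}
Let $\psi(\theta)=(e^{M\theta}-1)/M$. By convexity, $e^{\theta u}\le1+\psi(\theta)u$ for $u\in[0,M]$ and all real $\theta$. Conditioning on $\yb$ and using (P1), we get for all real $\lambda,w$ and all $f$ with $\|f\|^2\le M$
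\begin{equation}\label{eq:mgf}
\EE\exp\bigl(2\lambda\langle\bxi,f(\yb)\rangle+w\|f(\yb)\|^2\bigr)\le\exp\bigl(\psi(2M\lambda^2+w)\,\EE\|f(\yb)\|^2\bigr).
\end{equation}
Fix $\lambda>0$, take $w=-\lambda$, and put $a_\lambda=\psi(2M\lambda^2-\lambda)/\lambda$. By Markov's inequality and a union bound, with probability at least $1-e^{-MN}$,
\[
\Gamma(G')\le a_\lambda n\Delta(G')+2MN/\lambda\qquad\text{for all }G'\in\cG_{\rm net}.
\]
For $G,G'$ as in (P2), we have $|\Delta(G)-\Delta(G')|\le Cn^{-4}$ and $|\Gamma(G)-\Gamma(G')|\le n^{-3}Z$, where
\[
Z=\frac2n\sum_{i=1}^n(1+\|\yb_i\|)(\|\bxi_i\|+\sqrt M).
\]
Since $\EE Z\le C$, we have $Z\le n^2$ with probability at least $1-Cn^{-2}$. Therefore, for each fixed $\lambda>0$ and large $n$, with probability at least $1-Cn^{-2}$,
\begin{equation}\label{eq:key}
\Gamma(G)\le a_\lambda\,n\Delta(G)+\frac{3MN}{\lambda}\qquad\text{for all }G\in\cG .
\end{equation}

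\noindent\textbf{Step 2: The upper bound.}
Put $f_0=G_0-G^*$ and $V=\sum_i(2\langle\bxi_i,f_0(\yb_i)\rangle-2\|f_0(\yb_i)\|^2)$. Inequality \eqref{eq:mgf} with $\lambda=-1$ and $w=2$ gives
\begin{equation}\label{eq:V}
\PP\bigl(V<-\psi(2M+2)\varepsilon_0N-u\bigr)\le e^{-u},\qquad u>0 .
\end{equation}
All training pairs lie in $\Omega$ with probability at least $1-Mn^{-2}$. On this event, (P3) and the inequality $\|f_0+\delta\beta\eb\|^2\le2\|f_0\|^2+2\delta^2$ give, for all $\delta\in[0,1/2]$ and $\beta\in\cB_N$,
\begin{equation}\label{eq:gain}
\sup_\cG\Gamma\ge V+2\delta\sum_{i=1}^n\langle\eb,\bxi_i\rangle\beta(y_i^{(1)})-2n\delta^2 .
\end{equation}
Take $\delta=0$ and $u=N$. Then every $G$ considered in (a) has $\Gamma(G)\ge-CN$. For $\lambda=1/(4M)$ we have $a_\lambda<0$, so \eqref{eq:key} gives $n\Delta(G)\le CN$. This proves (a).

\medskip\noindent\textbf{Step 3: A gain of order $N$ is available.}
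For $1\le j\le N-2$, let $S_j=\sum_i\langle\eb,\bxi_i\rangle\mathbf 1_{y_i^{(1)}\in I_j}$. The summands are independent and centered. Conditions (P1) and (P4), together with $N\le n$, give
\[
\EE S_j^2\ge\frac n{MN},\qquad \EE S_j^4\le C\frac nN+C\Bigl(\frac nN\Bigr)^2\le C\Bigl(\frac nN\Bigr)^2 .
\]
By H\"older's inequality,
\[
\EE(S_j)_+=\tfrac12\EE|S_j|\ge\frac{(\EE S_j^2)^{3/2}}{2(\EE S_j^4)^{1/2}}\ge c\sqrt{n/N}.
\]
Thus $U=\sum_j(S_j)_+$ has $\EE U\ge2a\sqrt{nN}$ for a constant $a\in(0,1]$. Replacing the $i$th pair by an independent copy changes $U$ by at most $|\langle\eb,\bxi_i\rangle|+|\langle\eb,\bxi_i'\rangle|$. The Efron--Stein inequality gives $\operatorname{Var}U\le Cn$, so $U\ge a\sqrt{nN}$ with probability at least $1-C/N$.

Let $\beta$ equal $1$ exactly on the intervals with $S_j>0$, and take $\delta=\frac a2\sqrt{N/n}$. The last two terms of \eqref{eq:gain} then sum to $2\delta U-2n\delta^2\ge a^2N/2$. Assume $\psi(2M+2)\varepsilon_0\le a^2/8$, and apply \eqref{eq:V} with $u=a^2N/8$. With probability at least $1-C/N$, we obtain $\sup_\cG\Gamma\ge a^2N/4$.

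\medskip\noindent\textbf{Step 4: The lower bound.}
On this event, every $G$ whose training loss is within $a^2N/(8n)$ of the infimum has $\Gamma(G)\ge a^2N/8$. Now use \eqref{eq:key} with the large constant $\lambda=48M/a^2$. Its last term equals $a^2N/16$, and $a_\lambda$ is a positive constant. Hence $n\Delta(G)\ge a^2N/(16a_\lambda)$, which proves (b).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
We verify (P1)--(P4) with $N\asymp KL\log n$. It is important that (P2) and (P3) hold with the same $N$, since a logarithmic gap between them would enter $a_\lambda$ exponentially.

\medskip\noindent\textbf{Step 1: Conditions on the data.}
Condition (P1) follows from $\xb,G(\yb)\in[-B,B]^D$ and Hoeffding's lemma. Choose a coordinate $j$ with $\operatorname{Var}x^{(j)}\ge v/D$, and let $\eb$ be the $j$th basis vector. Let $\varphi$ be the noise density, and let $\varphi_{\min}>0$ be its minimum on $[-B-1,B+1]^D$. For $\yb\in[0,1]^D$,
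\[
\int\langle\eb,\xb-G^*(\yb)\rangle^2\varphi(\yb-\xb)\,d\mu(\xb)\ge\varphi_{\min}\,v/D .
\]
Integrating over $I\times[0,1]^{D-1}$ gives the lower bound in (P4). The upper bound holds because the density of $y^{(1)}$ is at most $1/s$.

\medskip\noindent\textbf{Step 2: Covering the class.}

\begin{lemma}\label{lem:cover}
A regular class has a subset $\cG_{\rm net}$ with the approximation property in {\rm(P2)} and with $\log|\cG_{\rm net}|\le CKL\log n$.
\end{lemma}

\noindent\textbf{Step 3: Storing bits in the encoder.}
Let $Q=2^r$ be the largest power of two not exceeding $n^{\gamma/2}$. Then $r\asymp\log n$, $r\le\log n$, and $Qr=o(n^\gamma)$. A \emph{block} is a ReLU network with $O(1)$ layers, $O(1)$ inputs and outputs, and parameters bounded by $n^{O(1)}$. It has \emph{size} $O(u)$ if its width and its number of nonzero parameters are both $O(u)$. A \emph{chain} is a composition of blocks. Using $z=\ReLU(z)-\ReLU(-z)$, each block can pass on $O(1)$ further numbers unchanged at constant cost.

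\begin{lemma}[Assembly]\label{lem:assembly}
Consider a chain of $T$ blocks, each of width at most $w$ and with at most $u$ nonzero parameters. It is computed by a network with parameters in $[-1,1]$, depth $O(T)$, width $O(w+Q)$, and $O(T(u+Q))$ nonzero parameters. The depth can be increased further at a cost of $O(1)$ nonzero parameters per layer.
\end{lemma}

The next lemma is a version of bit extraction \cite{bmm}. Extracting logarithmically many bits per layer is due to \cite{bhlm}, and a lookup table of this kind for fully connected networks appears in \cite{syz}. We give a proof because we need to control the sparsity and the weights simultaneously.

\begin{lemma}[Memory]\label{lem:memory}
Let $T,q$ be positive integers with $N=T^2q^2r\le n$, and let
\[
\cT=\bigl\{t\in[0,1):\{Nt\}>1-n^{-3}\bigr\}.
\]
For each $\beta\in\cB_N$, there is a chain of $O(T)$ blocks, each of width $O(q+Qr)$ and with $O(q^2+Qr)$ nonzero parameters, that maps every $t\in\RR\setminus\cT$ to $(\beta(t),\rho(t))$. Here $\rho(t)=\{Nt\}$ whenever $\beta(t)=1$. The implied constants depend only on $\gamma$.
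\end{lemma}

\noindent\textbf{Step 4: Passing through the bottleneck.}
One latent coordinate can carry both an approximation of $G^*(\yb)$ and an additional bit.

\begin{lemma}[Bottleneck]\label{lem:bottle}
There are a map $G_0:\RR^D\to[-B,B]^D$ with $\Delta(G_0)\le Cn^{-2}$, a set $\Omega_0$ with $\PP(\yb\notin\Omega_0)\le Dn^{-3}$, and chains $\mathsf E:\RR^{D+1}\to[0,1]$ and $\mathsf D:\RR\to\RR^{D+1}$, each consisting of $O(1)$ blocks of size $O(Q)$, such that
\[
\mathsf D(\mathsf E(\yb,\omega))=(G_0(\yb),\omega)\qquad\text{for }\yb\in\Omega_0,\ \omega\in\{0,1\}.
\]
The constants depend only on $D,B,\sigma,\gamma$.
\end{lemma}

Given $\beta$ and $\delta$, the encoder applies Lemma~\ref{lem:memory} to $y^{(1)}$ and passes the first output $\omega$, together with $\yb$, to $\mathsf E$. Its other latent coordinates are zero. The decoder applies $\mathsf D$ to obtain a pair $(\zb,\omega)$, and clips $\zb+\delta\omega\eb$ to $[-B,B]^D$. Both output constraints hold for all inputs.

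Choose $T=\lfloor c_1L\rfloor$ and $q=\lfloor c_1\sqrt{K/L}\rfloor$, with $c_1$ a small constant and $L_0\ge2/c_1$. By Lemma~\ref{lem:assembly}, the encoder has depth at most $CT\le L$. After it is padded to depth $L$, regularity gives
\[
\text{width}\le C(q+Qr)\le p,\qquad \text{nonzero parameters}\le CT(q^2+Qr)+CL\le K .
\]
The decoder needs depth $O(1)$, width $O(Q)$, and $O(Q+L')$ nonzero parameters, so it fits when $L_0$ is large enough. Also $N=T^2q^2r\asymp KL\log n$ and $n^\gamma\le N\le n$.

Clipping cannot increase the distance to $\xb\in[-B,B]^D$, and $\cT$ has length $n^{-3}$. Hence (P3) holds with $\varepsilon_0=O(1/n)$ and
\[
\Omega=\{(\yb,\xb):\ \yb\in\Omega_0,\ y^{(1)}\notin\cT,\ \xb\in[-B,B]^D\}.
\]

\noindent\textbf{Step 5: Applying the criterion.}
Lemma~\ref{lem:cover} gives (P2) for a large constant $M$. Proposition~\ref{prop} now yields the high-probability statement, and therefore the lower bound in expectation. The upper bound in expectation follows from part (a) and $\Delta\le4DB^2$. Part (a) does not use (P4), so it does not involve $v$.
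\end{proof}

Corollary~\ref{cor} follows because $KL\log n\asymp n^{d/(d+2)}\log^5n$ for fixed $D$.

\subsection{Proof of Theorem~\ref{thm:example}}

\begin{proof}
We make the network err only on small sets missed by the sample, a familiar device in PAC learning; see, e.g., \cite{ao}. The memory records which sets were missed.

\medskip\noindent\textbf{Step 1: Choosing the sizes.}
Take $\gamma=1/4$. Since $D\le n$, we have $L\asymp\log^2n$. For a small constant $c_1$, let
\[
T=\lfloor c_1L\rfloor,\qquad q=\Bigl\lfloor c_1\min\bigl\{\sqrt{K/L},\sqrt{n/(T^2r)}\bigr\}\Bigr\rfloor,\qquad N=T^2q^2r .
\]
Then $N\le n$ and $N\asymp\min\{n,(D\log D)n^{d/(d+2)}\log^5n\}$.

\medskip\noindent\textbf{Step 2: Constructing the minimizer.}
The variable $t=(y^{(1)}-x_0^{(1)})/s$ is standard normal, and $1/s\le n^2$. Let $t_1,\dots,t_n$ be its training values. For $1\le j\le N-2$, put $J_j=[j/N,j/N+1/(2n)]\subset I_j$. Let $\beta$ equal $1$ on $I_j$ exactly when $J_j$ contains no training value. Let $\tau$ be the symmetric tent function of height one supported on $[0,N/(2n)]$.

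The encoder applies Lemma~\ref{lem:memory} to $t$, obtains $(\omega,\rho)$, and outputs $\tau(\rho)+\omega-1$ clipped to $[0,1]$. For $t\notin\cT$, this equals $\beta(t)\tau(\{Nt\})$. Only one input coordinate is read, so the constants in Lemmas~\ref{lem:assembly} and~\ref{lem:memory} do not depend on $D$. The size estimates in Step~4 of the previous proof show that the encoder belongs to the prescribed class.

Choose a corner $\ub$ of $[-B,B]^D$ with $\|\ub-\xb_0\|^2\ge DB^2$. The decoder clips its first input to a number $z\in[0,1]$ and returns $\xb_0+z(\ub-\xb_0)$. It uses $O(D+L')$ nonzero parameters, bounded by $\max\{1,2B\}$, so it also belongs to the prescribed class.

Let $E$ be the event that no $t_i$ lies in $\cT$, so that $\PP(E^c)\le n^{-2}$. On $E$, our network returns $\xb_0$ at every training input, and we take it as $\widehat G$. On $E^c$, we take the constant network $\xb_0$. In both cases the training loss is zero.

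\medskip\noindent\textbf{Step 3: Bounding the test error.}
A union bound gives $\PP(E\text{ holds and }\beta=1\text{ on }I_j)\ge1-\frac12-n^{-2}\ge\frac14$. The interval $J_j$ is disjoint from $\cT$, the standard normal density is at least $1/5$ on it, and $\int_{J_j}\tau(\{Nt\})^2dt=1/(6n)$. Therefore
\[
\EE_\cS\cR(\widehat G)\ge\frac{DB^2(N-2)}{120\,n},
\]
which proves \eqref{eq:example}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:fresh}}

\begin{proof}
Let $\mu_n$ be the empirical distribution of the clean samples. Write $g=\mu*\varphi$ and $g_n=\mu_n*\varphi$. Let $G_n^*$ be the Bayes denoiser of $\mu_n$, and put $\Delta_n(G)=\int\|G-G_n^*\|^2g_n$ and $b^2=4DB^2$.

\medskip\noindent\textbf{Step 1: Conditioning on the clean samples.}
Given $\mu_n$, the new pairs follow Setting~\ref{set} with distribution $\mu_n$ and sample size $m$. The class is $(\gamma/2,A)$-regular at that sample size, since $m^{\gamma/2}\le n^\gamma$ and $KL\le n/\log n\le m/\log m$. For large $n$, the total variance of $\mu_n$ is at least $v/2$ with probability at least $1/2$. Theorem~\ref{thm:main} therefore gives
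\begin{equation}\label{eq:cond}
\EE\Delta_n(\widehat G_m)\asymp KL\log n/m .
\end{equation}

\noindent\textbf{Step 2: Comparing $\mu_n$ with $\mu$.}
Let $\chi^2=\int(g_n-g)^2/g$. As in \cite{goldfeld}, Jensen's inequality for $1/g$ gives
\[
\iint\frac{\varphi(\yb-\xb)^2}{g(\yb)}\,d\yb\,d\mu(\xb)\le\iint e^{\|\xb-\xb'\|^2/s^2}d\mu(\xb)\,d\mu(\xb')\le e^{b^2/s^2}.
\]
Hence $\EE\chi^2\le e^{b^2/s^2}/n$. Next,
\[
g\,(G_n^*-G^*)=(g-g_n)(G_n^*-G^*)+\frac1n\sum_{i=1}^n(\xb_i-G^*)\,\varphi(\cdot-\xb_i).
\]
At each $\yb$, the last term is an average of independent centered vectors. Squaring, dividing by $g$, and integrating gives $\EE\Delta(G_n^*)\le4b^2e^{b^2/s^2}/n$.

We have $g\le2g_n+2(\sqrt g-\sqrt{g_n})^2$, the same inequality with $g$ and $g_n$ exchanged, and $\int(\sqrt g-\sqrt{g_n})^2\le\chi^2$. Consequently, for all $G\in\cG$,
\[
\Delta(G)\le4\Delta_n(G)+2\Delta(G_n^*)+4b^2\chi^2,\qquad
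\Delta_n(G)\le4\Delta(G)+4\Delta(G_n^*)+2b^2\chi^2 .
\]
Together with \eqref{eq:cond}, these prove both bounds.

\medskip\noindent\textbf{Step 3: Optimality.}
Let $\mu_\pm$ give masses $\frac12\pm\frac1{4\sqrt n}$ and $\frac12\mp\frac1{4\sqrt n}$ to the two points. The Kullback--Leibler divergence between the two laws of $\cS$ is bounded by an absolute constant. On $[0,1]^D$, both noisy densities are bounded below, and the two posterior log-odds are bounded and differ by at least $c/\sqrt n$. The two Bayes denoisers are therefore at distance at least $c/\sqrt n$ in $L^2([0,1]^D)$. Le Cam's two-point method gives the lower bound $c'/n$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:reg}}

\begin{proof}
Conditions (P1) and (P4) are immediate, and the proof of Lemma~\ref{lem:cover} applies to a single network. Choose $T,q,N$ as in the proof of Theorem~\ref{thm:main}, with $c_1$ so small that the memory, padded to depth $L$, has width at most $p/4$ and at most $K/4$ nonzero parameters. Run it in parallel with $G_0$, which has at most $K/2+O(L)$ nonzero parameters after padding. Clip the first output of the memory to $[0,1]$, and add $\delta$ times the result to $G_0$. The sum is bounded by $R/2+1/2\le R$, so it lies in $\cG$. It equals $G_0(\yb)+\delta\beta(y^{(1)})$ whenever $y^{(1)}\notin\cT$. Thus (P3) holds, with $\varepsilon_0$ as small as needed when $c$ is small, and Proposition~\ref{prop} applies as before.
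\end{proof}

\section{Conclusion}

For regular ReLU autoencoders trained on one noisy copy of each sample, the covering-number term $KL\log n/n$ is the actual excess risk of every global minimizer. The exponent $2/(d+2)$ is therefore sharp for the estimator of \cite{yan}, and it is determined by the size of the network. With fresh noise, the same networks reach the optimal exponent $1$. Our example for the factor $D^2$ uses one particular minimizer and a degenerate distribution. It remains open how the error of every minimizer depends on $D$ and $\sigma$ when $\sigma^2/D\to0$.

\appendix
\section{Proofs of Auxiliary Lemmas}\label{app}

\subsection{Proof of Lemma~\ref{lem:cover}}

\begin{proof}
This is the usual discretization of the parameters; compare \cite[Lemma 5]{sh}. Pad all hidden layers to their maximal width with zero neurons. View an autoencoder as $\ell=L+L'$ affine layers separated by ReLU or identity maps. Let $w$ bound all layer dimensions, and put $\bar\kappa=\max\{\kappa,\kappa'\}$ and $H=2\bar\kappa(w+1)\le n^{C}$.

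In the supremum norm, each layer is $H$-Lipschitz and multiplies $1+\|\zb\|_\infty$ by at most $H$. Changing its parameters by at most $h$ changes its output by at most $hH(1+\|\zb\|_\infty)$. Changing the layers one at a time, we see that two admissible parameter vectors within $h$ of each other give outputs within Euclidean distance $\sqrt D\,\ell hH^\ell(1+\|\yb\|)$.

Take $h=n^{-4}/(\sqrt D\,\ell H^\ell)$. There are at most $n^{C(K+K')}$ sparsity patterns. For each pattern, the parameters are covered by at most $(2\bar\kappa/h+1)^{K+K'}$ boxes of side $h$. Choose one member of $\cG$ from every box that contains one. The logarithm of the number chosen is at most $C(K+K')\ell\log n\le CKL\log n$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:assembly}}

\begin{proof}
Suppose a block has $\ell$ layers and parameters bounded by $Q^a$, where $\ell$ and $a$ are integers of size $O(1)$. Divide its $i$th weight matrix by $Q^a$ and its $i$th bias by $Q^{ai}$. All parameters now lie in $[-1,1]$, and by homogeneity the output is divided by $Q^{a\ell}$. Restore each output by $a\ell$ applications of
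\[
z\longmapsto Qz=\sum_{j=1}^Q\ReLU(z)-\sum_{j=1}^Q\ReLU(-z).
\]
This adds $O(1)$ layers of width $O(Q)$, with $O(Q)$ parameters equal to $\pm1$. Join consecutive networks through $z=\ReLU(z)-\ReLU(-z)$. Then depths add, and the total number of nonzero parameters grows by a factor of at most four. The same identity provides any additional layers.
\end{proof}

\subsection{Reading digits}\label{app:digits}

The remaining proofs use the following construction. A continuous piecewise linear function of one variable with $u$ breakpoints is a block of size $O(u)$, provided that its breakpoints, slopes, and value at zero are bounded by $n^{O(1)}$.

Let $q_1,\dots,q_J$ be positive integers, with $J=O(1)$ and product $P\le n^{O(1)}$. Suppose $t\in[0,1)$ and $\{Pt\}\le1-n^{-3}$. Starting from $t_0=t$, define
\[
i_j=\lfloor q_jt_{j-1}\rfloor,\qquad t_j=q_jt_{j-1}-i_j .
\]
Then $i_1,\dots,i_J$ are the mixed-radix digits of $\lfloor Pt\rfloor$, and $t_J=\{Pt\}$. The number $t_jq_{j+1}\cdots q_J$ has fractional part $\{Pt\}$ and integer part less than $q_{j+1}\cdots q_J$. Hence $t_j\le1-\eta$, where $\eta=n^{-3}/P$.

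For $u\in[0,q_j)$ with $\{u\}\le1-\eta$, we have
\[
\lfloor u\rfloor=\sum_{i=1}^{q_j-1}\frac{\ReLU(u-i+\eta)-\ReLU(u-i)}{\eta}.
\]
So the digits and $\{Pt\}$ are computed exactly by a chain. The $j$th digit costs either one block of size $O(q_j)$ or, adding one summand at a time, $O(q_j)$ blocks of size $O(1)$.

\subsection{Proof of Lemma~\ref{lem:memory}}

\begin{proof}
\textbf{Step 1: Reading the address.}
Clip $t$ to $[0,1-1/N]$. This preserves $\beta(t)$, keeps $t$ outside $\cT$, and does not move $t$ if $\beta(t)=1$. Apply Section~\ref{app:digits} with radices $(T,q,q,T,r)$, using $O(T)$ constant-size blocks for the two digits of radix $T$. We obtain $\rho=\{Nt\}$ and an address $(i_1,\dots,i_5)$ that determines $\beta(t)$.

\medskip\noindent\textbf{Step 2: Loading a word.}
For each $(j,a,b,l)$, let $u_{jabl}\in\{0,\dots,Q-1\}$ be the integer whose $i$th binary digit is the value of $\beta$ at address $(j,a,b,l,i)$. We leave gaps between the digits, as in the Cantor encoding of \cite{ss}, and store
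\[
W_{jab}=\sum_{l=0}^{T-1}2u_{jabl}\,(2Q)^{-l-1}\in[0,1).
\]
Start with $w=0$. For $j=0,\dots,T-1$, one block adds to $w$ the quantity
\[
\sum_{b=0}^{q-1}\ReLU\Bigl(\sum_{a=0}^{q-1}W_{jab}\ReLU(1-|i_2-a|)-|i_3-b|-|i_1-j|\Bigr).
\]
This equals $W_{ji_2i_3}$ if $j=i_1$ and vanishes otherwise. The block has width $O(q)$ and $O(q^2)$ nonzero parameters. After these $T$ blocks, $w=W_{i_1i_2i_3}$.

\medskip\noindent\textbf{Step 3: Extracting the bit.}
Let $\zeta$ be a continuous piecewise linear function with $O(Q)$ breakpoints and slopes in $\{0,1\}$ that equals $u$ on $[2u,2u+1]$ for $u=0,\dots,Q-1$. Start with $z=0$. For $l=0,\dots,T-1$, one block of size $O(Q)$ performs
\[
u\leftarrow\zeta(2Qw),\qquad w\leftarrow2Qw-2u,\qquad z\leftarrow z+\ReLU(u-Q|i_4-l|).
\]
Every rescaled tail of the stored expansion lies in $[0,1)$. By induction, the $l$th block therefore finds $u=u_{i_1i_2i_3l}$, and at the end $z=u_{i_1i_2i_3i_4}$.

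The $i_5$th binary digit of $z$ is a function of the integer $rz+i_5\in\{0,\dots,Qr-1\}$. Its piecewise linear interpolant is a block of size $O(Qr)$, whose output is $\beta(t)$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:bottle}}

\begin{proof}
\textbf{Step 1: Approximating the Bayes denoiser.}
The posterior of $\xb$ given $\yb$ is proportional to $\exp(\langle\xb,\yb\rangle/s^2-\|\xb\|^2/(2s^2))\,d\mu(\xb)$. A partial derivative of order $j$ of a coordinate of $G^*$ is therefore $s^{-2j}$ times a posterior cumulant of order $j+1$. It is bounded on $\RR^D$ by a constant depending only on $j,B,s$.

Let $\Lambda=\log n$ and $\alpha=\lceil4D/\gamma\rceil$. The coordinates of $\ub\mapsto\Lambda^{-\alpha}G^*(\Lambda\ub)$ have $C^\alpha$ norms bounded independently of $n$ and $\mu$. Apply Lemma~\ref{lem:pv} to each with $\varepsilon=n^{-2}$, undo the scaling, and clip to $[-B,B]$. After unused neurons are deleted, this gives a block $\widetilde G$ of size $O(n^{2D/\alpha})=O(Q)$.

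Its $L^2$ error on $[-\Lambda/2,\Lambda/2]^D$ is at most $C\Lambda^{\alpha+D/2}n^{-2}\le1/n$. The density of $\yb$ is at most $s^{-D}$, and $\yb$ leaves this cube with probability at most $n^{-2}$ for large $n$. Hence $\Delta(\widetilde G)\le Cn^{-2}$.

\medskip\noindent\textbf{Step 2: Quantizing.}
Let $P\le n^2$ be the least power of $Q$ that is at least $n$. For $\vartheta\in[0,1)$ and $1\le j\le D$, put
\[
t_j=\frac1P\Bigl((P-1)\frac{\widetilde G^{(j)}(\yb)+B}{2B}+\vartheta\Bigr)\in[0,1),\qquad z_j=\lfloor Pt_j\rfloor,\qquad G_0^{(j)}(\yb)=\frac{2Bz_j}{P-1}-B .
\]
Then $|G_0^{(j)}-\widetilde G^{(j)}|\le2B/(P-1)$, so $\Delta(G_0)\le Cn^{-2}$.

Let $\Omega_0$ be the set of $\yb$ with $\{Pt_j\}\le1-n^{-3}$ for all $j$. If $\vartheta$ is uniform, then each $\{Pt_j\}$ is uniform for every fixed $\yb$. By Fubini's theorem, some fixed $\vartheta$ gives $\PP(\yb\notin\Omega_0)\le Dn^{-3}$. On $\Omega_0$, Section~\ref{app:digits} computes all the $z_j$ with $O(1)$ blocks of size $O(Q)$.

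\medskip\noindent\textbf{Step 3: Packing and unpacking.}
The chain $\mathsf E$ outputs
\[
t=\frac{\omega+2\sum_{j=1}^Dz_jP^{j-1}}{2P^D},
\]
clipped to $[0,1]$. For $\yb\in\Omega_0$ and $\omega\in\{0,1\}$, we have $t\in[0,1)$, and $2P^Dt$ is an integer. The chain $\mathsf D$ reads its digits with radices $Q,\dots,Q,2$ by Section~\ref{app:digits}. The pair $(G_0(\yb),\omega)$ is an affine function of these digits.
\end{proof}

\begin{thebibliography}{99}\small
\bibitem{ao} P. Auer and R. Ortner, \emph{A new PAC bound for intersection-closed concept classes}, Mach. Learn., 66 (2007).
\bibitem{bhlm} P. L. Bartlett, N. Harvey, C. Liaw, and A. Mehrabian, \emph{Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks}, J. Mach. Learn. Res., 20 (2019).
\bibitem{bmm} P. L. Bartlett, V. Maiorov, and R. Meir, \emph{Almost linear VC-dimension bounds for piecewise polynomial networks}, Neural Comput., 10 (1998).
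\bibitem{bm} P. L. Bartlett and S. Mendelson, \emph{Empirical minimization}, Probab. Theory Related Fields, 135 (2006).
\bibitem{chatterjee} S. Chatterjee, \emph{A new perspective on least squares under convex constraint}, Ann. Statist., 42 (2014).
\bibitem{deng} R. Deng, G. Shen, and T. Xiong, \emph{Sharp covering-number bounds for feedforward ReLU networks via parameter symmetries}, arXiv:2611.15300, 2026.
\bibitem{george} A. J. George, R. Veiga, and N. Macris, \emph{Denoising score matching with random features: Insights on diffusion models from precise learning curves}, preprint, 2025.
\bibitem{goldfeld} Z. Goldfeld, K. Greenewald, J. Niles-Weed, and Y. Polyanskiy, \emph{Convergence of smoothed empirical measures with applications to entropy estimation}, IEEE Trans. Inform. Theory, 66 (2020).
\bibitem{kk} M. Kohler and A. Krzy\.zak, \emph{Over-parametrized deep neural networks minimizing the empirical risk do not generalize well}, Bernoulli, 27 (2021).
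\bibitem{kur} G. Kur and A. Rakhlin, \emph{On the minimal error of empirical risk minimization}, in Conference on Learning Theory, 2021.
\bibitem{lwz} S.-B. Lin, Y. Wang, and D.-X. Zhou, \emph{Generalization performance of empirical risk minimization on over-parameterized deep ReLU nets}, preprint, 2021.
\bibitem{liu} H. Liu, A. Havrilla, R. Lai, and W. Liao, \emph{Deep nonparametric estimation of intrinsic data structures by chart autoencoders: Generalization error and robustness}, Appl. Comput. Harmon. Anal., 68 (2024), 101602.
\bibitem{ms} N. M\"ucke and I. Steinwart, \emph{Empirical risk minimization in the interpolating regime with application to neural network learning}, preprint, 2019.
\bibitem{ou} W. Ou and H. B\"olcskei, \emph{Covering numbers for deep ReLU networks with applications to function approximation and nonparametric regression}, preprint, 2024.
\bibitem{pv} P. Petersen and F. Voigtlaender, \emph{Optimal approximation of piecewise smooth functions using deep ReLU neural networks}, Neural Networks, 108 (2018).
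\bibitem{saumard} A. Saumard, \emph{Optimal upper and lower bounds for the true and empirical excess risks in heteroscedastic least-squares regression}, Electron. J. Stat., 6 (2012).
\bibitem{sh} J. Schmidt-Hieber, \emph{Nonparametric regression using deep neural networks with ReLU activation function}, Ann. Statist., 48 (2020).
\bibitem{syz} Z. Shen, H. Yang, and S. Zhang, \emph{Optimal approximation rate of ReLU networks in terms of width and depth}, J. Math. Pures Appl., 157 (2022).
\bibitem{ss} H. T. Siegelmann and E. D. Sontag, \emph{On the computational power of neural nets}, J. Comput. System Sci., 50 (1995).
\bibitem{vincent} P. Vincent, H. Larochelle, Y. Bengio, and P.-A. Manzagol, \emph{Extracting and composing robust features with denoising autoencoders}, in International Conference on Machine Learning, 2008.
\bibitem{wwy} A. Wibisono, Y. Wu, and K. Y. Yang, \emph{Optimal score estimation via empirical Bayes smoothing}, in Conference on Learning Theory, 2024.
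\bibitem{yan} H. Yan, R. Lai, and W. Liao, \emph{A geometric understanding of denoising autoencoder with applications to image denoising}, arXiv:2611.19653, 2026.
\end{thebibliography}
\end{document}
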